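# LÉVY BANDITS: THE PRICE OF SWITCHING AND THE DESCENDING WIENER–HOPF FACTOR

Claude

*Autonomous unpublished manuscript*

The index of a Lévy arm is determined by the ascending Wiener–Hopf factor of its driver, but index strategies may switch arms infinitely often. We show that the descending factors $\Phi_1,\dots,\Phi_d$ determine how much switching is necessary. Up to constant factors, the least expected discounted number of switches with which one can come within $\varepsilon$ of the optimal reward is
$$1+\sum_{j<k}\int_1^{1/\sqrt\varepsilon}\Phi_j'(\lambda)\,\Phi_k'(\lambda)\,d\lambda .$$
The reward functions are assumed to have continuous, positive and bounded derivatives. If the initial states are independent, with bounded continuous densities that are positive at a tie, the drivers may be any Lévy processes, not all nondecreasing. For fixed untied initial states we require a density condition on the infima of the drivers. The formula gives the order of the loss caused by a small switching cost $c$. For strictly stable arms this order is $c$, $c\log(1/c)$ or $c^{2/(1+a)}$, according as the sum $a$ of the two largest descending ladder exponents is below, at or above 1. In the critical case, for exponents in $(0,1)$ and rewards with a common range, we also find the exact constant.

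*AMS 2020 subject classifications.* 60G51, 60G40, 93E20.

*Key words and phrases.* Lévy processes, multi-armed bandits, switching costs, Wiener–Hopf factorization, ladder heights.

## 1. Introduction.

A multi-armed bandit divides time among independent projects, called arms, each of which evolves and pays only while it is pulled. In continuous time the optimal division need not be one that can be carried out. Two Brownian arms whose indices meet, for example, must be exchanged infinitely often in a bounded time interval. Any charge for an exchange makes this infinitely expensive. One would therefore like to know how much switching a nearly optimal strategy requires.

We answer this question for the Lévy bandits of Kaspi and Mandelbaum [11]. They expressed the index of an arm through its ascending Wiener–Hopf factor. They also showed that, for identical arms without downward jumps, the switching of the index strategy is measured by a local time. Here the arms may differ and may jump in both directions, and it is the other Wiener–Hopf factor that measures switching.

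The problem is formulated in Section 2 and its solution is stated in Section 3. Theorem 3.1 gives the order of the number of switches needed for a prescribed accuracy, and Corollary 3.2 converts it into the loss caused by a switching cost. Theorem 3.3 gives the exact asymptotics at the transition between bounded and polynomial switching. Section 4 contains the representations on which the proofs rest. Section 5 analyzes a simple strategy that attains the bound, and Section 6 treats examples. The lower bound is proved in Section 7 and the critical constant in Section 8. The main difficulty is that a competing strategy may leave an arm in the middle of an excursion from its minimum, using what it has seen of that excursion. We show that this cannot change the order of the number of switches.

Switching costs are a long-standing obstacle in bandit theory. Banks and Sundaram [3] proved that, in their presence, no index is optimal in general. Asawa and Teneketzis [1] obtained a partial characterization of optimal strategies, whose computation is studied in [13]. A deterministic two-armed case is solved in [8], and constant-factor approximations of the reward in a budgeted model are given in [9]. For Brownian motion, power laws for the hysteresis caused by small fixed costs go back to Dixit [6]. Recent work on Lévy bandits [14, 15] limits switching by allowing decisions only at exogenous random times, and computes the resulting indices. We know of no published result that determines the order of the loss for general Lévy arms.

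Several of our tools are borrowed. The use of the lower envelope of the index is familiar from Weber [17] and from [11]. The view of a bandit as a game that ends when one arm terminates appears in [7], and representations of rewards through running extrema are studied in [2]. The threshold $a=1$ for stable arms is also the threshold for two stable regenerative sets to intersect [10, 5].

## 2. Problem formulation.

There are $d\ge2$ arms. Their states $X^1,\dots,X^d$ are independent real Lévy processes, whose initial values may be random. The discount rate is $\beta>0$. Each reward function $r^k$ is continuously differentiable, and for some constant $L$,
$$0<(r^k)'\le L,\qquad E\int_0^\infty e^{-\beta t}|r^k(X^k_t)|\,dt<\infty. \tag{2.1}$$
For bounded rewards the second condition places no restriction on $X^k$. We write $O$ for the intersection of the ranges of $r^1,\dots,r^d$, which is an open interval.

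A *strategy* $T$ proceeds in stages. Let $t_0=0$, and let $\mathscr G_0$ be generated by the initial states and by any independent randomization. At time $t_{n-1}$ a $\mathscr G_{n-1}$-measurable arm $k_n$ is chosen, different from $k_{n-1}$. It is pulled for a time $\sigma_n\in(0,\infty]$, which is a stopping time of the right-continuous filtration generated by $\mathscr G_{n-1}$ and the further evolution of that arm. The information at that stopping time is $\mathscr G_n$, and $t_n=t_{n-1}+\sigma_n$. We require that $t_n\uparrow\infty$. There are no stages after an infinite one.

Let $T_k(t)$ be the time given to arm $k$ during $[0,t]$. The reward of $T$ and its expected discounted number of switches are
$$R(T)=\sum_k\int_0^\infty e^{-\beta t}r^k\big(X^k_{T_k(t)}\big)\,dT_k(t),\qquad N(T)=E\sum_{n\ge1}e^{-\beta t_n}.$$
Put $v=\sup_TER(T)$, and call $\ell(T)=v-ER(T)$ the *loss* of $T$. We study
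$$n(\varepsilon)=\inf\{N(T):\ell(T)\le\varepsilon\}$$
and the *price of switching*
$$\Delta(c)=v-\sup_T\{ER(T)-cN(T)\}=\inf_{\varepsilon>0}\{\varepsilon+c\,n(\varepsilon)\}. \tag{2.2}$$

We write $f\lesssim g$ when $f\le Cg$, and $f\asymp g$ when also $g\lesssim f$. Constants may depend on the bandit and its initial law. They never depend on the strategy, on $\varepsilon$, on $c$ or on the step size $\delta$ introduced below.

## 3. Solution.

Let $\zeta_1,\dots,\zeta_d$ be exponential variables of rate $\beta$, independent of each other and of everything above. Set
$$S_k=\sup_{t\le\zeta_k}(X^k_t-X^k_0),\qquad I_k=-\inf_{t\le\zeta_k}(X^k_t-X^k_0).$$
The Wiener–Hopf factorization ([4], Chapter VI; [12], Chapter 6) provides two facts. First, $X^k_{\zeta_k}-X_0^k$ is distributed as the difference of independent copies of $S_k$ and $I_k$. Second,
$$\Phi_k(\lambda):=\frac1{Ee^{-\lambda I_k}}=1+\mathfrak d_k\lambda+\int_0^\infty(1-e^{-\lambda u})\,\Pi_k(du) \tag{3.1}$$
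is the Laplace exponent of a subordinator killed at rate 1. In terms of the increments of the arm,
$$\log\Phi_k(\lambda)=\int_0^\infty\frac{e^{-\beta t}}t\,E\Big(1-e^{\lambda(X^k_t-X^k_0)}\Big)^+dt. \tag{3.2}$$

The index function of arm $k$, given by (3.2) and (4.5) of [11], is
$$\Gamma^k(x)=E\,r^k(x+S_k).$$
It is continuously differentiable, satisfies $0<(\Gamma^k)'\le L$, and has the same range as $r^k$. Values of the index are called *levels*. Put
$$Z_k=X_0^k-I_k,\qquad Y_k=\Gamma^k(Z_k),\qquad M=\max_kY_k .$$

Switching takes place near ties between indices, so some condition must govern how likely ties are. We assume throughout that one of the following holds.

**(A)** The initial states have bounded continuous densities. These are positive at some points $x^1,\dots,x^d$ with $\Gamma^1(x^1)=\dots=\Gamma^d(x^d)$. Not all the arms are nondecreasing.

**(B)** The initial states $x^1,\dots,x^d$ are fixed, and their indices are distinct points of $O$. On $(0,\infty)$, each $I_k$ has a positive continuous density, bounded on $[1,\infty)$.

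The density condition in (B) holds for every arm that creeps downward, that is, has $\mathfrak d_k>0$ ([12], Chapter 5). This includes all arms with a Gaussian component. By Rogers [16], it also holds for arms with completely monotone jump densities, such as stable arms, unless they are nondecreasing.

For $\delta>0$, the *coarse index strategy* $T^\delta$ selects an arm of maximal index, pulls it until its state has fallen by more than $\delta$, and repeats. Ties are broken in favor of the lowest arm number. Define
$$J(\lambda)=1+\sum_{j<k}\int_1^\lambda\Phi_j'(s)\,\Phi_k'(s)\,ds,\qquad\lambda\ge1 .$$

**THEOREM 3.1 (Switching).** *Assume (2.1), and (A) or (B). Then, as $\varepsilon\downarrow0$,*
$$n(\varepsilon)\asymp J(\varepsilon^{-1/2}).$$
*This order is attained by $T^\delta$, with $\delta$ a constant multiple of $\sqrt\varepsilon$.*

**COROLLARY 3.2 (Price).** *Under the same assumptions, as $c\downarrow0$,*
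$$\Delta(c)\asymp\inf_{\lambda\ge1}\{\lambda^{-2}+cJ(\lambda)\}.$$
*In particular, $c\lesssim\Delta(c)\lesssim c^{2/3}$. One has $\Delta(c)\asymp c$ if and only if $J(\infty)<\infty$, and $\Delta(c)\asymp c^{2/3}$ if and only if at least two arms creep downward.*

The corollary follows from the theorem and (2.2), since $J$ is nondecreasing and $J(\lambda)/\lambda\to\sum_{j<k}\mathfrak d_j\mathfrak d_k$.

**THEOREM 3.3 (Critical constant).** *Assume in addition that the reward functions all have the range $O$, and that*
$$\Phi_k(\lambda)\sim b_k\lambda^{a_k}\quad(\lambda\to\infty),\qquad b_k>0,\quad 0<a_k<1,\quad\max_{j<k}(a_j+a_k)=1.$$
*Let $p_k$ be the density of $Y_k$, and let $q_k=(\Gamma^k)'\circ(\Gamma^k)^{-1}$. Then*
$$n(\varepsilon)\sim C_*\log(1/\varepsilon),\qquad\Delta(c)\sim C_*\,c\log(1/c),$$
*where $C_*\in(0,\infty)$ is given by*
$$C_*=\sum_{\substack{j<k\\ a_j+a_k=1}}\frac{b_jb_k\sin\pi a_j}{\pi}\int_Op_j(\gamma)p_k(\gamma)\,q_j(\gamma)^{a_j}q_k(\gamma)^{a_k}\prod_{i\ne j,k}P\{Y_i<\gamma\}\,d\gamma .$$

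Theorem 3.1 is proved in two steps. Section 5 shows that $\ell(T^\delta)\lesssim\delta^2$ and $N(T^\delta)\lesssim J(1/\delta)$. Section 7 shows that every strategy whose loss is a sufficiently small multiple of $\delta^2$ has $N(T)\gtrsim J(1/\delta)$. The integrands in $J$ are nonincreasing, so $J(C\lambda)\asymp J(\lambda)$ for every fixed $C$, and the two steps give the theorem.

## 4. Representations.

### 4.1. *The loss.*

Regard $\zeta_k$ as a lifetime of arm $k$, measured on its own clock and unknown to the strategy. The play *ends* when $T_k(t)$ first reaches $\zeta_k$ for some $k$. Denote that arm by $K$, and let $\mathscr S(T)$ be the number of switches before the end. Given the arms and the strategy, the end comes after time $t$ with probability $e^{-\beta t}$. Hence
$$\beta ER(T)=E\,r^K(X^K_{\zeta_K}),\qquad N(T)=E\mathscr S(T).$$

Let $A_n$ be the event that stage $n$ begins before the end. The strong Markov property and induction on $n$ give the following *fresh-start property*. Given $\mathscr G_{n-1}$ and $A_n$, the future increments of the arms and their residual lifetimes are independent and have their original laws.

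For $s<\zeta_k$, put
$$Z_k(s)=\inf_{s\le t\le\zeta_k}X^k_t,\qquad Y_k(s)=\Gamma^k(Z_k(s)).$$
Set both equal to $+\infty$ for $s\ge\zeta_k$. These processes are nondecreasing, and they start at $Z_k$ and $Y_k$.

On $A_n$, let $y_n\le y_n'$ be the values of $Y_{k_n}(\cdot)$ at the beginning and at the end of stage $n$. Let $W_n$ be the largest current value of $Y_j(\cdot)$ among the idle arms. Define
$$G_n=1_{A_n}\big[(W_n-y_n)^+-(W_n-y_n')^+\big].$$
Thus $G_n$ is the length of the part of $[y_n,y_n']$ that lies below $W_n$.

**PROPOSITION 4.1.** *For every strategy,*
$$EM-\beta ER(T)=E\sum_nG_n,\qquad\sum_nG_n\ge M-Y_K. \tag{4.1}$$
*The inequality is an equality if every completed stage leaves its arm at its running minimum.*

PROOF. By the factorization,
$$E\Gamma^k(x-I_k)=E\,r^k(x+X^k_{\zeta_k}-X_0^k).$$
The same relation holds with "$\le$" when absolute values are taken inside both expectations.

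On $A_n$, let $M_n=W_n\vee y_n$ be the largest of all current values $Y_j(\cdot)$. Then $M_{n+1}=W_n\vee y_n'$ on $A_{n+1}$, so
$$1_{A_n}M_n-1_{A_{n+1}}M_{n+1}=1_{A_n}y_n-1_{A_{n+1}}y_n'+G_n .$$
By the fresh-start property, applied at both ends of the stage,
$$E\big[1_{A_n}y_n-1_{A_{n+1}}y_n'\big]=E\big[r^K(X^K_{\zeta_K});A_n\setminus A_{n+1}\big].$$
In the same way, $E[|M_n|;A_n]\le\sum_kE[|r^k(X^k_{\zeta_k})|;A_n]$, which tends to 0. Summation over $n$ gives the identity.

The intervals $[y_n,y_n']$ of the stages of arm $K$ cover $[Y_K,\infty)$. If $M>Y_K$, then $W_n\ge M$ in each of these stages. This proves the inequality.

If completed stages end at running minima, then every $Y_j(\cdot)$ keeps its initial value until the final stage. Only that stage contributes, and it contributes $M-Y_K$. $\square$

### 4.2. *Ladder steps.*

Write $U_k(s)=P\{I_k\le s\}$ and $\overline\Pi_k(s)=\Pi_k(s,\infty)$. Fix $\delta\in(0,1)$, and define for arm $k$
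$$\tau_0=0,\qquad\tau_{m+1}=\inf\{t>\tau_m:X^k_t<X^k_{\tau_m}-\delta\}.$$
Each $\tau_m<\zeta_k$ is called a *mark* of the arm. Its *state* is $X^k_{\tau_m}$, which is a running minimum, and its *level* is $\Gamma^k(X^k_{\tau_m})$. The *step* from this mark has length $X^k_{\tau_m}-X^k_{\tau_{m+1}}\ge\delta$. If the mark is the last one, the length is defined to be $\infty$. We denote by $D_k$ an independent copy of the length of the first step.

**LEMMA 4.2.** *For real $y$ and $s>\delta$,*
$$P\{y<I_k\le y+\delta\}\le U_k(\delta)=P\{D_k=\infty\}\asymp1/\Phi_k(1/\delta), \tag{4.2}$$
$$U_k(\delta)\overline\Pi_k(s)\le P\{s<D_k<\infty\}\le U_k(\delta)\overline\Pi_k(s-\delta). \tag{4.3}$$

PROOF. We omit $k$. Almost surely $\{D=\infty\}$ corresponds to $\{I\le\delta\}$. The first inequality is trivial for $y<0$. For $y\ge0$ it follows from the strong Markov property at the first passage below $X_0-y$. It implies that
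$$e^{-1}U(\delta)\le Ee^{-I/\delta}\le2U(\delta),$$
which completes (4.2).

The strong Markov property also gives
$$E[e^{-\lambda I};I>\delta]=E[e^{-\lambda D};D<\infty]\;Ee^{-\lambda I}.$$
Thus the law of $I$ determines that of $D$. A subordinator with exponent $\Phi-1$, stopped at an independent exponential time of rate 1, has terminal value distributed as $I$. Its position at the first passage above $\delta$ satisfies the same identity. The compensation formula for this subordinator yields
$$P\{s<D<\infty\}=\int_{[0,\delta]}\overline\Pi(s-y)\,P\{I\in dy\},$$
and (4.3) follows. $\square$

The proof of the first inequality applies to every $\delta>0$. It shows that $U_k(ms)\le mU_k(s)$ for integers $m\ge1$, and hence that $U_k(s)>0$ for $s>0$.

The state $Z_k^\delta$ of the last mark lies in $[Z_k,Z_k+\delta]$. Given the past, each mark is the last with probability $U_k(\delta)$. Therefore, for $f\ge0$,
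$$E\sum_{\text{marks of }k}f(\text{state},\text{length of step})=\frac{Ef(Z_k^\delta,D_k)}{U_k(\delta)}. \tag{4.4}$$
By independence, the corresponding product formula holds for pairs of marks of two different arms.

### 4.3. *The integral.*

The function $J$ will enter the proofs through
$$Q_{jk}(\delta)=\frac{\delta}{U_j(\delta)U_k(\delta)}+\int_\delta^1\overline\Pi_j(s)\overline\Pi_k(s)\,ds,\qquad Q(\delta)=\sum_{j<k}Q_{jk}(\delta).$$

**LEMMA 4.3.** $1+Q(\delta)\asymp J(1/\delta)$ *for* $0<\delta<1$.

PROOF. By (4.2) we may replace $1/U_k(\delta)$ by $\Phi_k(1/\delta)$. Moving the mass of $\Pi_k$ on $(1,\infty)$ to the point 1 leaves $\overline\Pi_k$ unchanged on $(0,1)$. It changes $\Phi_k$ by a bounded amount, and $\Phi_k'(\lambda)$ by $O(e^{-\lambda})$ for $\lambda\ge1$. So we may suppose that each $\Pi_k$ is carried by $(0,1]$.

Let $m_k$ be the finite measure $u\,\Pi_k(du)$ with an atom of mass $\mathfrak d_k$ added at 0. Its Laplace transform is $\Phi_k'$. Hence
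$$\int_0^{1/\delta}\Phi_j'\Phi_k'=\iint\frac{1-e^{-(u+w)/\delta}}{u+w}\,m_j(du)m_k(dw)\asymp\iint\frac{m_j(du)m_k(dw)}{u\vee w\vee\delta}.$$
Now use the identity
$$\frac1{u\vee w\vee\delta}=\frac{\delta}{(u\vee\delta)(w\vee\delta)}+\frac{(u\wedge w-\delta)^+}{uw},$$
in which the last term is read as 0 if $uw=0$. That term integrates to $\int_\delta^1\overline\Pi_j\overline\Pi_k$. The integral of the first term is comparable to
$$\delta\,(\Phi_j(1/\delta)-1)(\Phi_k(1/\delta)-1).$$
Since $\delta\Phi_k(1/\delta)\le\Phi_k(1)$ by concavity, and $\int_0^1\Phi_j'\Phi_k'<\infty$, the lemma follows. $\square$

### 4.4. *Ties.*

**LEMMA 4.4.** (i) *There is $\eta_0\in(0,1)$ such that, for $j\ne k$, closed intervals $B,B'\subset[-\eta_0,\eta_0]$ and Borel sets $V$,*
$$P\big\{\Gamma^j(Z_j+B)\cap\Gamma^k(Z_k+B')\ne\varnothing;\ Y_j,Y_k\in V\big\}\le C(|B|+|B'|)\big(P\{Y_j\in V\}+P\{Y_k\in V\}\big).$$

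(ii) *There is a nondegenerate compact interval $H\subset O$ such that each $Z_k$ has a density bounded away from 0 on $(\Gamma^k)^{-1}(H)$.*

PROOF. (i) Two closed intervals meet only if one contains the lower endpoint of the other. Given $Z_k$, the requirement that $\Gamma^j(Z_j+B)$ contain a specified point confines $Z_j$ to an interval of length $|B|$. The same holds with the roles exchanged. Under (A), the $Z_k$ have bounded densities, and the claim follows.

Under (B), choose $\eta_0$ so that the closed intervals of radius $4L\eta_0$ around the initial indices are disjoint and lie in $O$. On the event $\{I_j\ge\eta_0,\ I_k\ge\eta_0\}$ the densities are bounded, and the preceding argument applies.

Suppose that $I_k<\eta_0$. Then $\Gamma^k(Z_k+B')$ has length at most $L|B'|$ and lies within $2L\eta_0$ of $\Gamma^k(x^k)$, where $(\Gamma^j)^{-1}$ is Lipschitz. Given $Z_k$, an intersection therefore confines $Z_j$ to an interval of length at most $|B|+C|B'|$. It also forces $|Y_j-\Gamma^k(x^k)|\le3L\eta_0$. Hence $I_j\ge\eta_0$, so the density of $Z_j$ is again bounded. The case $I_j<\eta_0$ is symmetric.

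(ii) Under (A), take a short interval around the common index, and use $U_k(s)>0$ for small $s$. Under (B), take an interval in $O$ below all the initial indices. $\square$

## 5. Coarse index strategies.

The strategy $T^\delta$ carries out the steps of all the arms in nonincreasing order of their starting levels. The play ends during the first step that starts from a last mark. Throughout this section $\delta<\eta/2$, where $\eta\le\eta_0$ is fixed.

**PROPOSITION 5.1.** *One has $\beta v=EM$ and $\ell(T^\delta)\lesssim\delta^2$.*

PROOF. By Proposition 4.1, $EM-\beta ER(T^\delta)=E(M-Y_K)$. The last mark of arm $K$ is the highest of the last marks. So if $K=k$ and $M=Y_j>Y_k$, then
$$\Gamma^k(Z_k)<Y_j\le\Gamma^k(Z_k+\delta).$$
On this event $M-Y_K\le L\delta$, and by Lemma 4.4(i) its probability is $O(\delta)$. Thus $EM-\beta ER(T^\delta)=O(\delta^2)$. Since $\beta ER(T)\le EM$ for all $T$, both claims follow. $\square$

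REMARK. Formula (3.5) of [11] gives the same value. Under an index strategy, the time at which the leading lower envelope passes a level is the sum of the passage times of the individual arms. Its level at an independent exponential time is therefore distributed as $M$. So $v$ is also the supremum over all optional increasing paths.

Consider a step of arm $j$ from state $x$ with finite length $u$, and a step of arm $k$ from state $z$ with finite length $w$. We call the pair a *crossing from $k$ to $j$*, at level $\Gamma^k(z)$, if
$$\Gamma^j(x)\ge\Gamma^k(z)\ge\Gamma^j(x-u)\ge\Gamma^k(z-w). \tag{5.1}$$
The crossing is *short* if $u\vee w\le\eta$.

**PROPOSITION 5.2.** $N(T^\delta)\lesssim1+Q(\delta)$.

PROOF. At most $d-1$ switches lead to an arm that has not yet been pulled. Every other switch, say from $k$ to $j$, determines a crossing, formed by the latest step of $j$ and the step of $k$ just completed. Different switches determine different crossings, and each step belongs to at most two of these.

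By (4.3) and (4.4), the expected number of steps of arm $k$ with length in $(\eta,\infty)$ is at most $\overline\Pi_k(\eta/2)$. It remains to count short crossings.

By (4.4), we may take $x=Z_j^\delta$ and $z=Z_k^\delta$ in (5.1), with independent lengths, and divide by $U_j(\delta)U_k(\delta)$. Fix the lengths $u$ and $w$.

- If $u\le w$, note that $\Gamma^k(z)$ lies in both $\Gamma^j(Z_j+[-u,\delta])$ and $\Gamma^k(Z_k+[0,\delta])$.
- If $w<u$, note that $\Gamma^j(x-u)$ lies in both $\Gamma^j(Z_j+[-u,\delta-u])$ and $\Gamma^k(Z_k+[-w,\delta])$.

As $u,w\ge\delta$, Lemma 4.4(i) bounds the probability of (5.1) by $C(u\wedge w)$ in both cases. The expected number of short crossings from $k$ to $j$ is therefore at most a constant times
$$\frac{E[D_j\wedge D_k;\ D_j\vee D_k\le\eta]}{U_j(\delta)U_k(\delta)}\le\frac{2\delta}{U_j(\delta)U_k(\delta)}+\int_{2\delta}^\eta\overline\Pi_j(s-\delta)\overline\Pi_k(s-\delta)\,ds\le2Q_{jk}(\delta).\qquad\square$$

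Together with Lemma 4.3, the two propositions prove the upper bound in Theorem 3.1.

## 6. Switching calculations.

The assumptions of Theorem 3.1 remain in force in all the examples.

### 6.1. *Creeping arms.*

An arm that has no downward jumps and is not nondecreasing has an exponential $I_k$, so it creeps downward. With two creeping arms,
$$n(\varepsilon)\asymp\varepsilon^{-1/2},\qquad\Delta(c)\asymp c^{2/3}.$$
This covers the Brownian, compound Poisson and stable examples in Section 6.1 of [11].

If $d=2$ and arm 1 creeps downward, then $\Phi_1'\asymp1$ on $[1,\infty)$. Whatever the second arm is,
$$n(\varepsilon)\asymp\Phi_2(\varepsilon^{-1/2})\asymp1/P\{I_2\le\sqrt\varepsilon\}.$$
The price is then linear in $c$ exactly when $P\{I_2=0\}>0$.

### 6.2. *Stable arms.*

Let the increments of arm $k$ be strictly $\alpha_k$-stable, with $\rho_k=P\{X^k_1<X_0^k\}>0$. Scaling in (3.2) gives $\Phi_k(\lambda)\sim b_k\lambda^{a_k}$, where $a_k=\alpha_k\rho_k$. This relation may be differentiated, because $\Phi_k'$ is monotone. With $a=\max_{j<k}(a_j+a_k)$, the orders are as follows.

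| | $a<1$ | $a=1$ | $a>1$ |
|---|---|---|---|
| $n(\varepsilon)$ | $1$ | $\log(1/\varepsilon)$ | $\varepsilon^{-(a-1)/2}$ |
| $\Delta(c)$ | $c$ | $c\log(1/c)$ | $c^{2/(1+a)}$ |

For symmetric $\alpha$-stable arms, $a=\alpha$. For standard Cauchy arms with a common drift $\mu$,
$$a=1-\frac2\pi\arctan\mu .$$
Thus the sign of the drift decides between bounded and polynomial switching.

For two standard Cauchy arms without drift, the constant of Theorem 3.3 simplifies. Suppose that they have the same reward function and start from $x^1\ne x^2$. Formula (6.1) below gives $b_1b_2=1/\beta$. The integral in $C_*$ is the density of $I_1-I_2$ at $x^1-x^2$, and $I_1-I_2$ is distributed as a Cauchy process at an exponential time. Hence
$$\Delta(c)\sim\frac{c\log(1/c)}{\pi^2}\int_0^\infty\frac{te^{-\beta t}}{t^2+(x^1-x^2)^2}\,dt .$$
The right-hand side does not depend on the reward function.

### 6.3. *Symmetric increments.*

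Let all arms have the same symmetric increments, with Gaussian variance $\sigma^2$, Lévy measure $\nu$ and Lévy exponent $\psi$. We claim that
$$n(\varepsilon)\asymp1+\frac{\sigma^2}{\sqrt\varepsilon}+\int_{|y|\le1}\Big(|y|\wedge\frac{y^2}{\sqrt\varepsilon}\Big)\nu(dy).$$
In particular, the price is linear in $c$ if and only if the paths have bounded variation.

The formula for symmetric processes used in Section 6.2 of [11] reads
$$\log\Phi(\lambda)^2=\frac2\pi\int_0^\infty\log\Big(1+\frac{\psi(\lambda\theta)}\beta\Big)\frac{d\theta}{1+\theta^2}. \tag{6.1}$$
Put $h(\lambda)=\sigma^2\lambda^2+\int(1\wedge\lambda^2y^2)\,\nu(dy)$. Since $\psi(\lambda\theta)\le2(1+\theta^2)h(\lambda)$, we get $\Phi^2\lesssim1+h$.

Conversely, $\psi(\lambda\theta)/h(\lambda)$ is a mixture of the functions $\theta^2/2$ and $(1-\cos t\theta)/(1\wedge t^2)$, $t>0$. The means of their logarithms under the measure in (6.1) are bounded below, because
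$$\frac2\pi\int_0^\infty\frac{\log(1-\cos t\theta)}{1+\theta^2}\,d\theta=\log\frac{(1-e^{-t})^2}2 .$$
Jensen's inequality and $\Phi\ge1$ now give $\Phi^2\asymp1+h$.

Finally, $\Phi'(s)\le\Phi(s)/s$ and Hardy's inequality show that
$$J(\lambda)\asymp1+\int_1^\lambda\Phi(s)^2s^{-2}\,ds .$$
Substituting $1+h$ for $\Phi^2$ and integrating proves the claim.

## 7. Proof of the lower bound.

The marks do not depend on the strategy. We show that a strategy with a small loss and few switches must pass most of them in nearly the right order. We then show that the marks of different arms alternate often.

### 7.1. *Faulty marks.*

Fix a strategy $T$ and a compact interval $H\subset O$. Let $\kappa>0$ be a lower bound for each $(\Gamma^k)'$ within distance 1 of $(\Gamma^k)^{-1}(H)$.

A mark $\tau_m$ of arm $k$ is *used in stage $n$* if $A_n$ occurs, $k_n=k$ and $T_k(t_{n-1})\le\tau_m<T_k(t_n)$. A mark with level $\gamma\in H$ is called

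- *early* if it is used in a stage during which some idle arm has index at least $\gamma+2L\delta$;
- *missed* if it is never used, although $\gamma\ge Y_K+2L\delta$.

Marks of either kind are *faulty*, and $F$ denotes their number.

**LEMMA 7.1.** *With a constant $C_H$ that depends on $H$,*
$$EF\le3N(T)+C_H\,\ell(T)\sum_{j<k}\frac1{\delta\,U_j(\delta)U_k(\delta)}.$$

PROOF. Abbreviate $U_k(\delta)$ to $U_k$. By Propositions 4.1 and 5.1, $E\sum_nG_n=\beta\ell(T)$.

*Early marks.* Condition on $\mathscr G_{n-1}$ and $A_n$, and write $P_n$ and $E_n$ for the conditional law and expectation. Let $k=k_n$, and let $j$ be an idle arm of highest index. Let $F_n$ be the number of early marks used in stage $n$, and let $\mathscr E$ be the event that the last mark of arm $k$ is one of them.

Whether a mark is counted in $F_n$ is known when the arm reaches it. It is then the last mark with probability $U_k$. Hence
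$$P_n(\mathscr E)=U_k\,E_nF_n .$$
Let $Z'$ be the value of $Z_k(\cdot)$ at the end of the stage. We split $\mathscr E$ according to whether $Z'>Z_k+\delta$.

On $\mathscr E$, the arm reaches a running minimum during the stage, so $y_n=\Gamma^k(Z_k)$. If $Z'>Z_k+\delta$, then $y_n'\ge\Gamma^k(Z_k+\delta)$. Independently of arm $k$, and with probability $U_j$, arm $j$ will never fall more than $\delta$ below its present state during its lifetime. Since the last mark of $k$ is early, in that case
$$W_n\ge\Gamma^k(Z_k^\delta)+L\delta\ge\Gamma^k(Z_k+\delta),$$
and therefore $G_n\ge\kappa\delta$. It follows that
$$P_n(\mathscr E,\ Z'>Z_k+\delta)\le\frac{E_nG_n}{\kappa\delta\,U_j}.$$

If $\mathscr E$ occurs and $Z'\le Z_k+\delta$, then $A_{n+1}$ occurs. Moreover, $Z'$ is within $\delta$ of the state of the latest mark used in the stage, and that state is $\mathscr G_n$-measurable. The fresh-start property and (4.2) give
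$$P_n(\mathscr E,\ Z'\le Z_k+\delta)\le3U_k\,P_n(A_{n+1}).$$
Combining these relations,
$$E_nF_n\le\frac{E_nG_n}{\kappa\delta\,U_jU_k}+3P_n(A_{n+1}).$$
Take expectations and sum over $n$, using $\sum_{n\ge1}P(A_{n+1})=N(T)$. This gives the required bound for early marks.

*Missed marks.* All marks of arm $K$ are used. Condition further on the future and the lifetime of arm $k_n$, and suppose that the play ends in stage $n$. Then $Y_K$ is known. For $i\ne k_n$, the unused marks of arm $i$ are those at or after its present clock reading, and its future is still fresh.

Each missed mark of arm $i$ is thus its last mark with probability $U_i$. When that happens, $Y_i\ge Y_K+L\delta$. Summing over $n$ and using (4.1), we find that the expected number of missed marks of arm $i$ is at most
$$\frac{P\{M-Y_K\ge L\delta\}}{U_i}\le\frac{\beta\ell(T)}{L\delta\,U_i}.$$
Since every $U_j\le1$, the lemma follows. $\square$

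A *chain* is a finite sequence of marks with levels in $H$, in which each level exceeds the next by at least $2L\delta$ and the last level is at least $M+2L\delta$. A *change* is a pair of consecutive members that belong to different arms.

**LEMMA 7.2.** *If some chain has $m$ changes and $f$ faulty members, then $\mathscr S(T)\ge m-2f$.*

PROOF. Delete the faulty members. At least $m-2f$ changes remain. Every remaining mark is used, since it is not missed. Marks of the same arm are used in their natural order.

At a change, the upper mark is used in a strictly earlier stage than the lower one. Otherwise, when the lower mark is used, the arm of the upper mark has not yet gone past it. Since a mark is a running minimum, the index of that arm is at least the upper level, and the lower mark is early.

So the stage numbers are nondecreasing along the sequence, and they increase at each change. $\square$

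### 7.2. *Long chains.*

Now let $H$ be the interval of Lemma 4.4(ii).

**LEMMA 7.3.** *There are $\rho>0$ and $C$ such that, for small $\delta$, the largest number of changes in a chain has expectation at least $\rho Q(\delta)-C$.*

PROOF. It suffices to prove the bound with $Q_{jk}$ in place of $Q$, for each pair $j<k$. If either arm is nondecreasing, $Q_{jk}$ is bounded and there is nothing to prove. Otherwise $I_j$ and $I_k$ have unbounded support.

Fix $g_0<g_1<g_2<g_3$ in the interior of $H$, and $\eta\le\eta_0$ with $L\eta\le g_2-g_1$. Let $\gamma_m$ be the level of the $m$th mark of arm $k$. Call step $m$ of that arm *witnessed* if

- $\gamma_m\in[g_2,g_3]$ and the step has length at most $\eta$, and
- arm $j$ has a mark, its *witness*, with level in $[\gamma_{m+1},\gamma_m+L\delta]$.

Let $\mathscr W$ be the number of witnessed steps on the event $\{M<g_0\}$, and 0 elsewhere.

Choose an integer $q$ with $(q-1)\kappa\ge3L$, and retain every $2q$th witnessed step, beginning with the first. List their witnesses in order. Between the witnesses of consecutive retained steps $m<m'$, insert mark $m+q$ of arm $k$. Successive marks of one arm in $H$ differ in level by at least $\kappa\delta$, and $m'\ge m+2q$. For small $\delta$ the resulting sequence is therefore a chain. It has at least $\mathscr W/q-2$ changes.

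To estimate $E\mathscr W$, condition on arm $k$. Consider a step of length $w\le\eta$ that starts at a level in $[g_2,g_3]$. The interval $B=(\Gamma^j)^{-1}[\gamma_{m+1},\gamma_m]$ has length comparable to $w$.

If $Z_j\in B$, then arm $j$ has a mark with state in $B+[0,\delta]$. Such a mark is a witness, and after the first one the arm falls by at most $|B|+\delta$. The probability that such a mark exists is thus at least
$$\frac{P\{Z_j\in B\}}{U_j(|B|+\delta)}\gtrsim\frac w{U_j(w)}.$$

After that mark, the index of arm $j$ goes below $g_0$ within its lifetime with probability bounded away from 0. The same holds for arm $k$ after the step. The other arms are independent, and $P\{Y_i<g_0\}>0$ for each of them. Also $P\{\Gamma^k(Z_k^\delta)\in[g_2,g_3]\}\gtrsim1$ for small $\delta$. By (4.4),
$$E\mathscr W\gtrsim\frac1{U_k(\delta)}\,E\Big[\frac{D_k}{U_j(D_k)};\ D_k\le\eta\Big]. \tag{7.1}$$

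The function $w\Phi_j(1/w)$ is nondecreasing, and by (3.1) it is at least $(1-e^{-1})\int_0^w\overline\Pi_j$. Hence (4.2) gives
$$\frac w{U_j(w)}\gtrsim\frac\delta{U_j(\delta)}+\int_\delta^w\overline\Pi_j(s)\,ds,\qquad\delta\le w\le\eta .$$
By Lemma 4.2, for $\delta<\eta/2$ and $\delta<s<\eta$,
$$P\{D_k\le\eta\}\ge1-CU_k(\delta),\qquad P\{s<D_k\le\eta\}\ge U_k(\delta)\big(\overline\Pi_k(s)-C\big).$$
Insert these bounds in (7.1). The quantities $\delta/U_j(\delta)$, $\int_0^1\overline\Pi_j$ and $\int_\eta^1\overline\Pi_j\overline\Pi_k$ are bounded. We conclude that $E\mathscr W\gtrsim Q_{jk}(\delta)-C$. $\square$

### 7.3. *Conclusion.*

The three lemmas show that, for every strategy and all small $\delta$,
$$\rho Q(\delta)-C\le N(T)+2EF\le7N(T)+2C_H\,\ell(T)\,Q(\delta)/\delta^2 .$$
If $\ell(T)\le\rho\delta^2/(4C_H)$, it follows that
$$N(T)\ge\rho Q(\delta)/14-C. \tag{7.2}$$

To absorb the additive constant, we show that $N(T)$ is bounded away from 0 when the loss is small. With positive probability, the initial state is such that each of the events $\{M>Y_k\}$ has positive conditional probability. Under (B) this follows from Lemma 4.4(ii). Under (A), take initial indices in $H$, with the strictly highest one belonging to an arm that is not nondecreasing. That arm may remain above all the others throughout its lifetime, and it may also fall below them.

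Consequently there are $\theta,p>0$ such that $P\{M-Y_{k_1}>\theta\}\ge2p$, however the first arm $k_1$ is chosen. If there is no switch before the end, then $K=k_1$. So (4.1) gives
$$\beta\ell(T)\ge\theta\,(2p-N(T)).$$
Thus $N(T)\ge p$ once the loss is small. Together with (7.2) and Lemma 4.3, this yields $N(T)\gtrsim J(1/\delta)$. Theorem 3.1 is proved. $\square$

## 8. Proof of the critical constant.

Assume the hypotheses of Theorem 3.3. By Karamata's Tauberian theorem and the monotone density theorem, $\overline\Pi_k(s)\sim\tilde b_ks^{-a_k}$ as $s\downarrow0$, where $\tilde b_k$ is $b_k$ divided by Euler's gamma function at $1-a_k$. If $a_j+a_k=1$, the reflection formula gives
$$\tilde b_j\tilde b_k=b_jb_k\sin(\pi a_j)/\pi .$$
Since $U_k(\delta)\asymp\delta^{a_k}$,
$$\frac\delta{U_j(\delta)U_k(\delta)}=O(1),\qquad Q(\delta)=O(\log(1/\delta)). \tag{8.1}$$
Integrating the product of the tails in (4.3) shows that, for fixed $\eta$ and locally uniformly in $q,q'>0$,
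$$\lim_{\delta\downarrow0}\frac{E[qD_j\wedge q'D_k;\ D_j\vee D_k\le\eta]}{U_j(\delta)U_k(\delta)\log(1/\delta)}=\tilde b_j\tilde b_k\,q^{a_j}(q')^{a_k}\,1_{\{a_j+a_k=1\}}. \tag{8.2}$$

Let $O'=O$ under (A), and let $O'$ be $O$ without the initial indices under (B). Since $\Phi_k(\infty)=\infty$, each $Y_k$ has a density, and it is continuous on $O'$.

Fix $\theta>0$. Choose finite unions of compact intervals $H_0\subset\operatorname{int}H_1\subset H_1\subset O'$ with $P\{Y_k\notin H_0\}\le\theta$ for all $k$. Take $\eta\le\eta_0$ so small that the closed $2L\eta$-neighborhoods of $H_0$ and $H_1$ lie in $H_1$ and $O'$, respectively. Call a switch of $T^\delta$ *regular* if it determines a short crossing with level in $H_1$.

In the calculation of Proposition 5.2, a short crossing with level outside $H_1$ forces $Y_j,Y_k\notin H_0$. Applying Lemma 4.4(i) with $V=\mathbb R\setminus H_0$ therefore gives
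$$E\,\#\{\text{switches that are not regular}\}\le C\theta\log(1/\delta)+O(1). \tag{8.3}$$
In this section $C$ does not depend on $\theta$ or $\eta$, while $O(1)$ may depend on every parameter except $\delta$.

**PROPOSITION 8.1.** $N(T^\delta)\sim2C_*\log(1/\delta)$, *and* $0<C_*<\infty$.

PROOF. We count regular switches from $k$ to $j$ by (4.4). Fix $u,w\in[\delta,\eta]$ and a state $z$ with $\gamma=\Gamma^k(z)\in H_1$. In what follows, $o(\cdot)$ refers to $\eta\downarrow0$, uniformly in $\delta$, $u$, $w$ and $\gamma$.

The states $x$ that satisfy (5.1) form an interval of length
$$(1+o(1))\,\big(u\wedge q_k(\gamma)w/q_j(\gamma)\big).$$
Since $|Z_j^\delta-Z_j|\le\delta$, the probability that $Z_j^\delta$ lies in this interval, or in its interior, is
$$p_j(\gamma)\big(q_j(\gamma)u\wedge q_k(\gamma)w\big)+o(u\wedge w)+O(\delta).$$

For the crossing to come from a switch, it is necessary that the last mark of every other arm have level at most $\gamma$. It is sufficient that, in addition, the inequalities (5.1) be strict and no other arm have a mark with level in $[\gamma-L\eta,\gamma]$.

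If arm $i$ has such a mark, then $Y_i\in[\gamma-2L\eta,\gamma]$ with conditional probability at least $U_i(\eta)$. So such a mark exists with probability $O(\eta/U_i(\eta))$, which is $o(1)$ because $a_i<1$. The other arms therefore contribute the factor $\prod_{i\ne j,k}P\{Y_i<\gamma\}+o(1)$.

Now average over $z=Z_k^\delta$, whose level is within $L\delta$ of $Y_k$. After division by $u\wedge w$, the main terms above are bounded and equicontinuous on $H_1$. The average is thus
$$\int_{H_1}p_jp_k\,(q_ju\wedge q_kw)\prod_{i\ne j,k}P\{Y_i<\gamma\}\,d\gamma+o(u\wedge w)+O(\delta).$$
Average next over $u=D_j$ and $w=D_k$, divide by $U_j(\delta)U_k(\delta)$, and use (8.1) and (8.2). Sum over ordered pairs and add (8.3). Finally let $\delta\downarrow0$, then $\eta\downarrow0$, and then $\theta\downarrow0$ with $H_0\uparrow O'$. This gives
$$N(T^\delta)/\log(1/\delta)\to2C_* .$$
The limit is finite by Proposition 5.2 and positive by Lemma 4.4(ii). $\square$

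PROOF OF THEOREM 3.3. Let $\delta$ be a constant multiple of $\sqrt\varepsilon$ for which $\ell(T^\delta)\le\varepsilon$. Proposition 8.1 gives
$$\limsup_{\varepsilon\downarrow0}\frac{n(\varepsilon)}{\log(1/\varepsilon)}\le C_* .$$

For the converse, fix $\theta$, $H_1$ and $\eta$ as above. Choose a compact interval $H\subset O$ whose interior contains the closed $2L\eta$-neighborhood of $H_1$. Let $\kappa$ be as in Section 7.1, and fix an integer $m\ge2L/\kappa$. Among the stages of $T^\delta$ that begin before the end, call one *long* if it uses at least $2m$ marks and the first $2m$ have levels in $H$. We claim that, for small $\delta$,
$$E\,\#\{\text{stages that are not long}\}\le C\theta\log(1/\delta)+O(1). \tag{8.4}$$

By (8.3), only stages that begin with a regular switch need be considered. Let $\Lambda$ be a large constant.

If some idle index is within $\Lambda\delta$ of the starting level, the stage determines a pair of marks of different arms whose levels lie in $H$ and differ by at most $\Lambda\delta$. By (4.4), Lemma 4.4(i) and (8.1), the expected number of such pairs is $O(1)$.

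Any other such stage is long, provided that each of the next $2m$ steps of its arm has length at most $\Lambda'\delta$, where $\Lambda'=\Lambda/(2mL)$. By Lemma 4.2, this fails with conditional probability at most
$$2m\max_kU_k(\delta)\big(1+\overline\Pi_k((\Lambda'-1)\delta)\big).$$
Since every $a_k>0$, this is less than $\theta$ if $\Lambda$ is large and $\delta$ is small. The expected number of stages is $O(\log(1/\delta))$, so (8.4) follows.

For $i=1,\dots,m$, list the $i$th marks of the long stages. Each listed mark is followed, within its stage, by at least $m$ further marks with levels in $H$. Every mark used by $T^\delta$ has level at least $M$. Since $m\kappa\ge2L$, each list is a chain. Its number of changes is at least
$$\mathscr S(T^\delta)-2\,\#\{\text{stages that are not long}\}.$$

Now let $T$ be any strategy with $\ell(T)\le\varepsilon$, run on the same arms and lifetimes. The $m$ chains are disjoint, so one of them has at most $F/m$ members that are faulty for $T$. By Lemma 7.1 and (8.1), $EF\le3N(T)+O(1)$. Lemma 7.2 and (8.4) then give
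$$(1+6/m)\,N(T)\ge N(T^\delta)-C\theta\log(1/\delta)-O(1).$$
Let $\varepsilon\downarrow0$, then $m\to\infty$, and then $\theta\downarrow0$. This proves that $n(\varepsilon)\sim C_*\log(1/\varepsilon)$.

Finally, the choice $\varepsilon=c$ in (2.2) gives the upper bound for $\Delta(c)$. Any $\varepsilon>c\log^2(1/c)$ is too large to attain the infimum when $c$ is small. For smaller $\varepsilon$ we have $n(\varepsilon)\ge(C_*-o(1))\log(1/c)$. Hence $\Delta(c)\sim C_*c\log(1/c)$. $\square$
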